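# Refinement Proofs with Non-Atomic Ghost Locks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ghost lock lets a separation logic proof treat a block of code as one transition of an abstract model, although no lock is taken at run time. The soundness theorem of Bílý, Matheja, and Müller assumes that every such block is atomic, and later work admits blocks that pass Lipton's reduction. Both conditions reject correct proofs.

We replace atomicity by acyclicity of the happens-before relation between blocks. We consider sequential blocks with at most one output, and proofs without the conjunction rule. The program with its ghost lock erased refines the model, up to stuttering, if this relation is acyclic, blocks that have had a visible effect can be finished, and ordinary memory cells are neither owned by the ghost lock nor reallocated. This holds for finite executions and for infinite ones in which all blocks end. Acyclicity is exact for deadlock-free control skeletons over global locks: given one final output, every cycle yields a program that is provable but violates its model. We also exhibit a refinement that has a proof with non-atomic blocks and none with atomic ones.

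## 1 Introduction

A refinement proof shows that the observable behavior of a program is permitted by an abstract transition system. Efficient programs often spread one abstract transition over many instructions and several critical sections. The proof is simplest when it can treat this code as a unit.

Bílý, Matheja, and Müller [3] store the abstract state in ghost memory and protect it with a *ghost lock*. A block `Next{C}` acquires this lock and must perform one abstract transition before releasing it. Their main theorem [3, Thm. 3] says that a derivation in their logic implies inclusion of finite traces. Since the ghost lock excludes nobody at run time, the proof rule requires C to be atomic, and the semantics executes the block in one step.

A later version for Rust [4,5] asks for linearizable blocks, which its implementation checks by Lipton's reduction [13]. This admits a block that acquires locks, performs one visible operation, and releases the locks. It does not admit a block that visits two contended critical sections in turn.

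In this paper, we delete the atomicity premise and determine what must replace it. For the programs and derivations fixed in Sec. 3, we strengthen the theorem of [3] in three ways:

1. *Blocks.* A block may contain loops and any number of critical sections. Blocks must be free of happens-before cycles, and those that have had a visible effect must be completable. They need not be reducible or linearizable.
2. *Executions.* The conclusion concerns the erased program, in which blocks interleave instruction by instruction. It includes infinite executions in which all blocks end, even for infinitely branching models.
3. *Exactness.* For deadlock-free control skeletons over global locks, followed by a final output, no weaker condition can replace acyclicity.

Unlike [3], we compare traces up to stuttering and omit the conjunction rule.

*Approach.* The derivation describes executions in which the ghost lock is real, so we reorder each actual execution into one of those. The difficulty is a circularity. Reordering requires the absence of data races, but the derivation guarantees this only for executions that are already reordered. We break the circle with a semantics in which a read sees only writes that happen before it. That semantics is invariant under reordering, and the ownership discipline of the proof forces it to agree with the usual one. As a result, ordinary memory accesses play no part in the acyclicity check.

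*Contributions.* Our results are the following:

- We prove soundness for acyclic, completable programs whose ghost lock owns no ordinary memory (Thm. 1).
- We turn every cyclic, deadlock-free skeleton, extended by a final output, into a derivable program that violates its model (Thm. 2). Acyclicity of skeletons is decidable in polynomial space (Prop. 1).
- We show that, given termination, the block skeletons that may be combined freely with two-phase blocks are exactly the two-phase ones (Thm. 3).
- We give a program and a model that have a proof under Thm. 1 and none with atomic blocks (Prop. 2).

## 2 Overview

We illustrate the result on a monitor that samples two counters without stopping the threads that update them.

*Abstract Model.* The variables are `stdOut`, `k1`, `k2`, and `pair`. Initially, `stdOut` is empty and both counters are zero. Besides stuttering, there are three kinds of transition, each leaving all other variables unchanged:

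- increment `k1` or `k2`;
- if `stdOut` has even length, append the message `snap` and set `pair` to `(k1,k2)`;
- if `stdOut` has odd length, append `pair`.

*Implementation and Proof.* Inside an `Init` command, two workers (j = 1, 2) run in parallel with the monitor:

```
worker j:  while true {
             Next{ with Lj { vj := [cj]; [cj] := vj+1;
                             ghost{ [kj] := vj+1 } } } }

monitor:   while true {
             Next{ print(snap);
                   with L1 { r1 := [c1] };
                   with L2 { r2 := [c2] };
                   ghost{ [pair] := (r1,r2) } };
             Next{ print((r1,r2)) } }
```

The invariant of `Lj` owns `cj` and half of `kj`, and states that they are equal. The ghost lock owns half of every model variable. The monitor keeps the other halves of `stdOut` and `pair`, and its loop invariant says that `stdOut` has even length.

During its first block, the monitor holds the ghost lock's halves of `k1` and `k2`. In the proof, neither can change, so the two reads return a snapshot. The remaining obligations are immediate.

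*Erasing the Ghost Lock.* At run time, the monitor may read 0 from `c1`, then worker 1 may increment, then worker 2, and then the monitor may read 1 from `c2`. The pair (0,1) was never in memory. The model explains it by placing worker 2 before the snapshot and worker 1 after it. This reverses real time, so the blocks are not linearizable. But no information passed from worker 1 to worker 2, so the reversal cannot be observed.

Such an order always exists. Give the monitor's n-th iteration the number n. Give a block of worker j the number n + ½ if the monitor acquires `Lj` exactly n times before that block does. Numbers never decrease along a thread, and they increase whenever a lock passes between threads. Hence no blocks influence one another in a cycle. Moreover, all running blocks can be finished, because they have no loops or nested critical sections.

*Discussion.* The last two observations are the hypotheses of our theorem. Checking them required neither the data nor the model.

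## 3 Preliminaries: The Ghost Lock Logic

We recall the language and logic of [3], and make explicit the separation of ghost code from real code that erasure requires.

### 3.1 Programming Language

Commands are given by the following grammar, in which expressions E depend only on the stack:

```
C ::= skip | x := E | x := [E] | [E] := E | x := new(E) | free(E)
    | print(E) | C; C | if E {C} else {C} | while E {C} | C ∥ C
    | lock L {C} | with L when E {C} | Init{C} | Next{C} | ghost{C}
```

The command `lock` declares a lock, and `with` is a conditional critical region (CCR), whose guard we omit if it is true. Mod(C) is the set of variables that C assigns.

Every heap command and points-to assertion is marked with one of three disjoint infinite address spaces:

- *Plain* cells are ordinary memory. Their addresses are not reused after deallocation.
- *Volatile* cells may be accessed concurrently, and their addresses may be reused.
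- *Ghost* cells exist only in the proof. They include `stdOut`, to which `print` appends.

Marking all real cells volatile gives the memory model of [3].

A *program* is a command C₀; `Init{`C₁`}` with the following properties.

1. There is no other `Init`. All `Next` commands are in C₁, and all prints are inside `Next` commands.
2. The body of a `Next` contains no ∥, `lock`, or `Next`. Each control path through it prints at most once.
3. Each lock is declared once, globally or by a `lock` command. It is used only in scope, and not inside its own CCRs. A variable assigned in one branch of ∥ does not occur in the other.
4. The body of a `ghost` command consists of assignments, reads, writes, and sequential control flow, and never diverges. It modifies only ghost variables and ghost cells other than `stdOut`. No other code mentions ghost variables or cells.

The limit of one print is needed because a single transition cannot display two successive new values of `stdOut`.

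### 3.2 Abstract Models

An abstract transition system ATS has variables x₁, …, xₙ, an initial condition *Init*, and a reflexive transition relation *Next*. Each variable is stored in a ghost cell, and x₁ is stored in `stdOut`.

A *path* is a finite or infinite sequence of states that starts in *Init* and follows *Next*. Its *trace* is the sequence of values of x₁ with consecutive repetitions removed. Traces(ATS) contains the traces of all finite paths, including the empty one.

### 3.3 Proof System

Assertions are interpreted over a stack and a finite heap with permissions in (0,1]. The sum h ⊕ h′ is defined if the heaps agree on common cells and no permission exceeds 1.

A *ghost invariant* G is an assertion whose heaps all contain the cells of x₁, …, xₙ and *contain no plain cell*. For such a heap g, let st(g) be the abstract state stored in it. The assertion G[y] says that G holds and that the stored state is y.

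Judgments have the form Γ ⊢ {P} C {Q}, where Γ assigns invariants to locks and no variable of Mod(C) is free in Γ. We use the usual axioms for assignments and heap commands, and the rules for sequencing, conditionals, loops, framing, consequence, existentials, and disjunction [18]. The command `ghost{`C`}` inherits the judgments of C. The other rules are as follows, where 𝒢 is the ghost lock.

- **(Par)** From Γ ⊢ {Pᵢ} Cᵢ {Qᵢ} for i = 1, 2, infer Γ ⊢ {P₁ ∗ P₂} C₁ ∥ C₂ {Q₁ ∗ Q₂}, provided that neither branch assigns a variable of the other's triple.
- **(Lock)** From Γ, L:R ⊢ {P} C {Q}, infer Γ ⊢ {R ∗ P} `lock` L {C} {R ∗ Q}.
- **(With)** From Γ ⊢ {(P ∗ R) ∧ E} C {Q ∗ R}, infer Γ, L:R ⊢ {P} `with` L `when` E {C} {Q}.
- **(Print)** Γ ⊢ {`stdOut` ↦ E′} `print`(E) {`stdOut` ↦ E′ ++ [E]}.
- **(Init)** From Γ, 𝒢:G ⊢ {P} C {Q}, infer Γ ⊢ {(∃y. G[y] ∧ *Init*(y)) ∗ P} `Init{`C`}` {G ∗ Q}.
- **(Next)** From Γ ⊢ {G[o] ∗ P} C {(∃y. G[y] ∧ *Next*(o,y)) ∗ Q} with o fresh, infer Γ, 𝒢:G ⊢ {P} `Next{`C`}` {Q}.

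The last rule is that of [3] without its atomicity premise.

For a whole program, Γ lists the global locks. An *initial state* (s₀,h₀) has full permission to all its cells and satisfies the separating conjunction of P, the invariants in Γ, and true.

## 4 Methodology and Formalization

We define the semantics of the erased program, state the two conditions that replace atomicity, and prove soundness. The lemmas are proved in the appendix.

### 4.1 Operational Semantics

Threads are named by words over {1,2}, and the children of t are t1 and t2. A program uses finitely many names. An active thread has a stack and a list of commands and closing markers. Initially, the root has stack s₀ and runs the program. Each step of a thread t processes the head of its list and is called an *event*:

- Assignments and sequential control flow behave as usual. A `ghost` command does nothing.
- A heap command records an address and a value, and a print records its output. For now, a read may return any value, and an allocation any address of its space.
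- If E holds and L is free, `with` L `when` E {C} takes L (event *acq*) and is replaced by C and a marker that frees L (event *rel*).
- The commands `lock`, `Init`, and `Next` are replaced by their bodies and a marker. Their opening and closing events are *decl*/*undecl*, *init*/*exit*, and *begin*/*end*. These events never wait and have no other effect.
- C₁ ∥ C₂ starts t1 and t2 with copies of the stack (*fork*). When both have finished, t copies back the variables in Mod(C₁) and Mod(C₂) (*join*). By property 3, this is equivalent to sharing one stack.

A *history* is a finite or infinite sequence of events generated in this way, in which plain allocations return pairwise distinct addresses outside dom h₀.

Writes, allocations, and deallocations are *modifications*. The content of an unallocated cell is ⊥. A read of v is *consistent* with the contents v and ⊥, an allocation with ⊥ only, and a write or deallocation with every content. The *current* content of a cell is the one stored by its latest modification, or its initial content if there is none.

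**Definition 1 (Execution).** An *execution* is a history in which every heap event is consistent with the current content of its cell. A read, write, or deallocation *faults* if that content is ⊥. The *trace* of an execution lists the successive values of the output stream from *init* on, starting with h₀(`stdOut`).

### 4.2 Happens-Before and Blocks

Prints and volatile heap events are *external*. The *participants* of an event are its thread t, together with

- the lock, for *acq*, *rel*, *decl*, and *undecl*;
- the threads t1 and t2, for *fork* and *join*;
- a single object *io*, for external events.

Neither the ghost lock nor a plain cell is ever a participant.

A *chain* is a sequence of events in which any two neighbors are consecutive events of some participant. We write e ≺ f, read "e happens before f", if a nontrivial chain leads from e to f. A *race* is a pair of ≺-unordered events on one cell, at least one of which is a modification.

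**Definition 2 (Causal History).** Let e be an event on a cell a. Consider the modifications of a that happen before e. A content is *visible* at e if a ≺-maximal one stores it, or if there is none and it is the initial content. A history is *causal* if each heap event is consistent with some visible content.

**Definition 3 (Block Graph).** A *block* consists of the events of one thread from a *begin* to the matching *end*. If the history lacks that *end*, the block consists of all remaining events of the thread and is *open*; otherwise it is *closed*. A block is *exposed* if it contains a *rel* or an external event.

The *block graph* has an edge B → B′ if B ≠ B′ and some event of B happens before some event of B′. A history is *settled* if it has no exposed open block, and *serial* if no block begins while another is running.

Serial executions are those that would remain if the ghost lock were real. We use four elementary facts.

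**(F1)** List a ≺-downward closed set of events of a history as a sequence compatible with ≺. The result is a history with the same relation ≺ and the same visible contents. Indeed, the enabledness and effect of an event involve only its participants, each of which sees a prefix of its original events.

**(F2)** If there is no race on the cell of e up to and including e, the current content is the only one visible at e. This always applies to volatile cells.

**(F3)** A thread that can step after a finite causal history can do so causally. A read returns a value consistent with a visible content, and an allocation picks an entirely new address.

**(F4)** No event outside an open, unexposed block happens after an event inside it. The participants of such a block are its thread, which is still in the block, and the locks it has acquired, which it still holds.

**Definition 4.** A program is *acyclic* from an initial state if every finite causal history has an acyclic block graph. It is *completable* if every finite causal history extends to a finite causal history that is settled.

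### 4.3 Soundness

Fix a program C, a derivation of Γ ⊢ {P} C {Q}, and an initial state. The first lemma extracts what the derivation says about serial histories. Its race freedom is stronger than that of ordinary concurrent separation logic, because 𝒢 does not count as synchronization.

**Lemma 1.** *Every serial causal history σ is an execution without races or faults. If it contains init, then ATS has a path whose values of x₁ are the values of the output stream at init and at the successive end events. For finite σ, this path can be chosen so that it extends to such a path for every serial causal extension of σ.*

**Lemma 2.** *If all blocks of a finite or infinite history are closed and its block graph is acyclic, then its events can be reordered, compatibly with ≺, into a serial history.*

**Lemma 3.** *A finite, settled, causal history with an acyclic block graph is an execution without races or faults, and its trace belongs to* Traces(ATS).

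**Theorem 1 (Soundness).** *Let C be a program with* Γ ⊢ {P} C {Q}, *as defined in Sec. 3. Suppose that C is acyclic and completable from an initial state. Then, from that state:*

1. *no execution has a race or a fault;*
2. *the trace of every finite execution belongs to* Traces(ATS);
3. *every infinite execution that contains init and closes all its blocks has the trace of an infinite path of* ATS.

*Proof.* We show by induction on length that every finite execution is causal and has no race or fault. Let πe be an execution, with π having these properties.

If e is a plain read, let e′ be the same read with a value consistent with a visible content. Otherwise, let e′ = e. Then πe′ is causal. For volatile events this is (F2), and writes and deallocations are always consistent. The address of a plain allocation is untouched by the fault-free π, so ⊥ is visible.

By completability and acyclicity, πe′ extends to a history to which Lemma 3 applies. Hence πe′ is an execution without races or faults. If e is a read, both e and e′ therefore return the current content, so e′ = e. This completes the induction and proves (1).

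A finite execution is thus a prefix of a history covered by Lemma 3. Since Traces(ATS) is prefix-closed, (2) follows.

For (3), the execution is causal because all its prefixes are. Its block graph is acyclic because a cycle would appear in a finite prefix. By Lemma 2 and (F1), it can be reordered into a serial causal history, and the prints keep their order because they share *io*. Lemma 1 gives a path with one transition per block. Each print lies in a block and each block prints at most once, so the traces agree. If the path is finite, we extend it by stuttering. ∎

Neither completability nor the ban on plain cells in G can be dropped. The block `Next{print(0); while true {skip}}` satisfies its postcondition vacuously, whatever the model allows. And if G could own a plain counter, two parallel blocks could each be proved to increment it without any real lock. They would be unrelated in the block graph, yet the erased program could lose an update.

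## 5 Evaluation

We evaluate Thm. 1 mathematically: we ask whether acyclicity can be weakened, when it can be checked one block at a time, and whether it makes more refinements provable.

### 5.1 Exactness

A *skeleton* is built from `skip`, `print`, sequencing, nondeterministic `if` and `while`, ∥, `Next`, and unguarded CCRs on global locks, subject to the placement rules of Sec. 3.1. Its histories are defined as before and contain no heap events. It is *acyclic* if all its finite histories have acyclic block graphs. It is *deadlock-free* if each of them extends to one in which the root has finished.

A command is *private* if it is built from assignments, plain reads and writes, and ghost commands by sequencing and conditionals. An *instance* of a skeleton S is a program

C₀; `Init{` S′; `Next{print(`E`)} }`,

where C₀ is private and S′ arises from S by choosing conditions and print arguments and inserting private commands.

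An instance of a deadlock-free skeleton is completable if no history has infinitely many events within one run of a block or CCR. To see this, call a thread *busy* if it or an ancestor is inside a block or CCR, and use (F3) to run busy threads only. By assumption this stops. If busy threads remained, the unfinished ones would all be waiting for locks held by busy threads or for busy children. They would then wait forever in S as well.

**Theorem 2 (Exactness).** *For a deadlock-free skeleton S, the following are equivalent:*

1. *S is acyclic.*
2. *For every model, every derivable judgment about an instance of S, and every initial state from which that instance is completable, all finite executions have their traces in* Traces(ATS).

*If (1) fails, then (2) fails for an instance that has no infinite history.*

The proof is in App. D. The counterexample detects at run time that a given cycle has occurred and reports it, while its derivation shows that no such report is possible.

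**Proposition 1.** *Acyclicity of a skeleton is decidable in polynomial space.*

*Proof.* Let n be the number of thread names. A shortest cycle has no chord, and three blocks of one thread would create one. So the cycle has at most 2n blocks.

Guess a history step by step, storing only the current control state, and mark up to 2n blocks as they begin. For each marked block B, maintain the set of participants that have taken part in an event ⪰ *begin*(B). Record B → B′ whenever an event of another marked block B′ has a participant in this set. Accept when the recorded edges contain a cycle. Savitch's theorem gives the claim. ∎

The same test, with volatile accesses treated like prints, is a sufficient test for acyclicity of a program.

### 5.2 Two-Phase Blocks

A `Next` body is *two-phase* if, along every control path, its acquisitions, external events, and releases form a word in *acq*\* *external*? *rel*\*. This is Lipton's pattern, with no condition on plain accesses.

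**Theorem 3.**

1. *Let C be a derivable program whose* `Next` *bodies are two-phase. Suppose that no serial execution from a given initial state contains an infinite exposed block. Then C is acyclic and completable from that state.*
2. *Let* `Next{`D`}` *be a skeleton such that D is not two-phase. Then there is a skeleton E with only two-phase bodies such that* `Next{`D`}` ∥ E *has a derivable, completable instance that has no infinite history and violates trace inclusion.*

The proof is in App. E. In part (1), termination is needed only for serial executions, so it may be proved as if the ghost lock were real. A block may diverge or wait forever before it becomes exposed.

Call a body *atomic* if it consists of ghost commands and at most one assignment, heap command, or print. This is the syntactic check described in [3]. Atomic bodies satisfy the hypotheses of part (1), and marking all real cells volatile removes both restrictions on plain cells. We thus recover [3, Thm. 3], up to stuttering, for the programs and derivations of Sec. 3.

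### 5.3 Expressiveness

**Proposition 2.** *The program of Sec. 2 refines its model by Thm. 1. No annotation of the same real code with atomic* `Next` *bodies is derivable for that model, for any precondition that admits an initial state with both counters zero.*

*Proof.* Sec. 2 gives the derivation and checks both hypotheses of Thm. 1.

Suppose that an atomic annotation is derivable. Let σ be a serial execution that stops when the block printing the first `snap` ends, before either worker has moved. Lemma 1 gives a path for σ, whose last state has some value p of `pair`. From that state, the next output of the model can only be p.

The monitor has not yet read a counter. So σ has a serial continuation whose next output is (0,0), and one whose next output is (1,0). All these executions are causal, by Thm. 3(1) and the proof of Thm. 1. By Lemma 1, the path extends to match both continuations, which is impossible. ∎

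## 6 Related Work

The closest work is the ghost lock logic [3] and its successor for Rust [4,5]. The latter checks blocks by reduction, and [4] also supports liveness proofs through obligations, which we do not address. Thm. 3 shows that reduction is the best context-independent condition on block skeletons, and Thms. 1 and 2 describe what lies beyond it.

Reduction originates with Lipton [13]. The need to finish a block after its commit point appears, for instance, in the work of Cohen and Lamport [7]. CIVL [11] and mover logic [10] build verification methods on reduction. They can exploit state-dependent commutativity, whereas we order all volatile accesses, so they accept some lock-free code that our criterion rejects.

ReFlex [20] records interleaved effects in a ghost log and requires a proof that they can be regrouped into specification steps. In our setting, the derivation never sees overlapping blocks, and the regrouping is done by the soundness theorem.

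Acyclic conflict graphs, and the sufficiency and necessity of two-phase locking, come from database theory [8,19]. Thms. 2 and 3 are modeled on those results. A non-serializable schedule is not enough for our converse, which must also supply a derivation. Our condition is also weaker than conflict serializability: code outside blocks may communicate with a running block in both directions, as in `Next{with L {…}; with L {…}}` ∥ `with L {…}`. Attiya et al. [2] verify locking protocols from sequential executions. Prop. 1 follows the idea of Farzan and Madhusudan's serializability monitor [9].

The ownership argument builds on concurrent separation logic [16,6,18], which Melliès and Stefanesco [15] relate to permutations of independent steps. Happens-before is due to Lamport [12], and causal histories adapt the happens-before consistency of the Java memory model [14]. The induction in Thm. 1 is a first-race argument in the tradition of Adve and Hill [1]. Trillium [17] proves refinement of infinite traces under a finiteness condition, in a much richer higher-order logic.

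## 7 Conclusion

We have shown that ghost lock proofs remain sound for non-atomic blocks if the program is acyclic and completable and the ghost lock owns no plain memory. For deadlock-free skeletons over global locks with a final output, acyclicity is also necessary. It remains to extend these results to the conjunction rule, to parallelism inside blocks, and to dynamically allocated locks.

## A Proof of Lemma 1

### A.1 Weakest Preconditions

Let Ψ range over sets of stack–heap pairs, and R, F, G over sets of heaps. Restricting to sums that are defined, put

- Ψ ∗ R = {(s, h ⊕ r) | (s,h) ∈ Ψ, r ∈ R},
- R −∗ Ψ = {(s,h) | (s, h ⊕ r) ∈ Ψ for all r ∈ R}.

Call G *admissible* if its heaps contain the model's cells and no plain cell. Let G⁰, G_α, and G_α⁺ consist of those g ∈ G that satisfy *Init*(st(g)), st(g) = α, and *Next*(α, st(g)), respectively.

For a map Δ from locks to sets of heaps, we define wp_Δ(C,Ψ) by recursion on C, omitting Δ where it does not change.

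- For `skip`, assignments, heap commands, and prints, it contains (s,h) if h has the required permission and every result of C on (s,h) lies in Ψ. Reading requires positive permission. Writing, freeing, and printing require permission 1. Allocation may return any address outside dom h.
- Sequences and conditionals are treated as usual, loops by greatest fixed points, and `ghost{`C`}` as C.
- For `with` L `when` E {C}, it is the union of Δ(L) −∗ wp(C, Ψ ∗ Δ(L)) and the set of pairs in which E is false.
- For `lock` L {C}, it is the union, over all R, of wp_{Δ[L↦R]}(C, R −∗ Ψ) ∗ R.
- For `Init{`C`}`, it is the union, over admissible G, of wp_{Δ[𝒢↦G]}(C, G −∗ Ψ) ∗ G⁰.
- For `Next{`C`}`, it is the intersection, over all α, of G_α −∗ wp(C, Ψ ∗ G_α⁺), where G = Δ(𝒢).
- For C₁ ∥ C₂, it contains (s, f ⊕ h₁ ⊕ h₂) if there are Ψ₁, Ψ₂ with (s,hᵢ) ∈ wp(Cᵢ,Ψᵢ) and (s,f) ∈ J(Ψ₁,Ψ₂,Ψ).

Here (s,f) ∈ J(Ψ₁,Ψ₂,Ψ) means that (s′, f ⊕ h₁′ ⊕ h₂′) ∈ Ψ whenever (sᵢ,hᵢ′) ∈ Ψᵢ for i = 1, 2, the sum is defined, and s′ is s with Mod(Cᵢ) taken from sᵢ.

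Write Γ(s) for the map that evaluates each lock invariant in the stack s.

**Lemma 4.** *If* Γ ⊢ {P} C {Q} *and* s,h ⊨ P, *then* (s,h) ∈ wp_{Γ(s)}(C,Q).

*Proof.* The set wp_Δ(C,Ψ) is monotone in Ψ and depends on Δ only at the locks that C uses. Moreover,

T(wp(C,Ψ)) ⊆ wp(C,T(Ψ))

for each of the following operators T:

- (a) Ψ ↦ Ψ ∗ F;
- (b) restriction to a set of stacks that is closed under changes to Mod(C);
- (c) Ψ ↦ {(s,h) | (s[x:=v],h) ∈ Ψ}, where x does not occur in C.

This follows by induction on C. Basic commands are checked directly, and sequences and conditionals follow from monotonicity. For a loop, T(wp(C,Ψ)) is a post-fixed point of the functional that defines wp(C,T(Ψ)). The four clauses involving locks use T(Ψ ∗ R) = T(Ψ) ∗ R and T(R −∗ Ψ) ⊆ R −∗ T(Ψ). For ∥, case (a) adds the frame to f, case (b) is immediate, and case (c) replaces Ψᵢ by T(Ψᵢ).

We now induct on the derivation. By (b), we may always restrict postconditions to stacks that agree with s outside Mod(C). On those stacks, lock invariants and frames denote the same sets as in s.

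- The axioms, conditionals, ghost commands, and disjunction are immediate. Sequencing and consequence use monotonicity.
- For a loop, the restricted invariant is a post-fixed point.
- Framing is (a), and the existential rule is (c).
- For (Par), let f be empty and let Ψᵢ be the restricted Qᵢ. The side condition ensures that both Qᵢ hold in the merged stack.
- (With) is the corresponding clause. For (Lock) and (Init), choose the set denoted by the rule's invariant in s.
- For (Next), fix α and apply the premise in s[o:=α]. By (b), o keeps its value, so the postcondition implies Q ∗ G_α⁺. By (c), we may return to s. ∎

### A.2 Ownership along a Serial History

Let σ be a serial causal history. By induction on its prefixes, we show that each is an execution without races or faults, and we construct an *instrumented state* for it. This state adds ghost variables to the stacks and ghost cells to the current memory, with `stdOut` holding the output so far. Its memory is a sum of heaps h_o, one for each *owner* o. The owners are the active threads, the declared locks, 𝒢, and a fixed frame. We maintain three invariants.

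**(I1)** Each declared lock L has a set R_L, fixed at its declaration. If L is free, then h_L ∈ R_L; otherwise h_L is empty. Between *init* and *exit*, the same holds for 𝒢 with an admissible set G, where 𝒢 counts as free if no block is running.

**(I2)** If thread t has the list k₁, …, kₘ, then (s_t,h_t) ∈ T₁(… Tₘ(Ψ_t) …). The postcondition Ψ_t is Q for the root and is chosen at the fork otherwise. If kᵢ is a command, Tᵢ is wp_Δ(kᵢ,·), where Δ gives the sets of (I1) for the locks in scope. For markers, Tᵢ is as follows.

| Marker | Tᵢ(Ψ) |
|---|---|
| *rel* L | Ψ ∗ R_L |
| *undecl* L | R_L −∗ Ψ |
| *end* | Ψ ∗ G_α⁺, where α is the abstract state at *begin* |
| *exit* | G −∗ Ψ |
| *join* | J(Ψ_{t1}, Ψ_{t2}, Ψ) |

**(I3)** Let e be a past event on a plain cell a that is still allocated. Call a thread or lock *informed* if it has participated in an event ⪰ e. Together, the informed owners hold positive permission to a. They hold permission 1 if e is a modification.

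Initially, the invariants hold by Lemma 4. Let f be the next event, performed by thread t.

*Control and synchronization events.* We unfold T₁ in (I2).

- A sequential step changes no heap.
- A ghost command terminates, so we can execute it on (s_t,h_t) and reach its postcondition. Only ghost state changes.
- At *acq* and *undecl*, h_L moves to t. At *undecl*, the lock is free because its scope has finished.
- At *rel* and *decl*, (I2) provides a part of h_t in R_L, which moves to L. At *decl*, it also provides R_L itself.
- The events *init*, *begin*, *end*, and *exit* do the same for 𝒢. At *begin*, 𝒢 is free because σ is serial.
- At *fork*, we split h_t as in the clause for ∥. At *join*, the children satisfy their postconditions, and we merge their heaps using J.

In each case, (I1) and (I2) are preserved.

*Heap events and prints.* Suppose that f is not an allocation. By (I2), t has positive permission to the cell, and permission 1 if f changes it. So f does not fault.

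If the cell is plain, it has not been reallocated, so (I3) applies to every earlier event e on it. Suppose that e or f is a modification. Permissions sum to at most 1, so t is informed, which means that e ≺ f. Hence f creates no race. By causality and (F2), a read of a plain or volatile cell returns the current content.

If f is a plain allocation, its address was never allocated, and thus never accessed. If f is a volatile allocation, its address is unallocated by (F2).

In all cases, performing f on h_t agrees with performing it on the whole memory, and it preserves (I1) and (I2).

*Preservation of (I3).* Immediately after e, its thread is informed and holds the required permission. Every later event moves plain permissions only among its own participants. In particular, transfers to and from 𝒢 move none, because G is admissible. If one participant is informed before an event, all are informed after it. So the total permission of the informed owners cannot decrease while the cell remains allocated.

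*The abstract path.* Let α₀ be st(h_𝒢) after *init*, and let αₙ be its value after the n-th *end*. The clause for `Init` gives *Init*(α₀). The heap h_𝒢 does not change while 𝒢 is free, so the n-th block begins in αₙ₋₁. Its *end* marker then gives *Next*(αₙ₋₁,αₙ). The first component of αₙ is the content of `stdOut`, which is the output so far.

Every choice above depends only on the prefix processed so far. This gives the extension property. ∎

## B Proof of Lemma 2

We first show that every block B has finitely many ancestors in the block graph. It has finitely many direct predecessors, because each of them begins before *end*(B).

If a path visits a block X and later a block Y of the same thread, acyclicity forces X to precede Y in that thread, so X → Y. A shortest path therefore contains at most two blocks of each thread. Bounded depth and finite branching give the claim.

Go through the blocks in the order in which they begin. For each, list in topological order those of its ancestors that are not yet listed, and then the block itself if it is new. This yields a topological enumeration B₁, B₂, … of all blocks.

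Let Xₙ consist of the events e such that

- e ⪯ *end*(Bᵢ) for some i ≤ n, or
- e is among the first n events, and every block with an event ⪯ e has index at most n.

The sets Xₙ are finite, increasing, and downward closed, and they cover the history. Since the enumeration is topological, Xₙ contains all events of the blocks of index at most n and no event of another block.

List X₁, X₂ ∖ X₁, …, each in its original order. The result is compatible with ≺. It is serial because its n-th segment meets no block other than Bₙ. ∎

## C Proof of Lemma 3

Let ρ be the history and U₁, …, Uₘ its open blocks. They are unexposed. By (F4), the events outside them form a downward closed set, which stays downward closed when any one Uᵢ is added. Lemma 2 reorders this set into a serial history σ. By (F1), σ and every σUᵢ are serial and causal. By Lemma 1, they have no races or faults.

It remains to exclude a race on a plain cell a between different blocks Uᵢ and Uⱼ. Fix the instrumented state after σ from App. A, and continue it separately along Uᵢ and along Uⱼ.

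Let Oᵢ consist of the thread of Uᵢ and the locks that Uᵢ acquires. The sets Oᵢ and Oⱼ are disjoint, since both blocks still hold their locks at the end of ρ. Along Uᵢ, the thread gains plain permissions only from locks in Oᵢ or by allocation.

If a is allocated after σ, neither block allocates it. So, after σ, both Oᵢ and Oⱼ hold positive permission to a, and one of them holds permission 1. This is impossible. If a is not allocated after σ, both blocks must allocate it, which the definition of a history forbids.

Thus ρ has no race and, by (F2), is an execution. Each event sees the same content as in σ or in some σUᵢ, so none faults.

All prints of ρ lie in σ, in the same order, and each lies in a closed block that prints only once. The path that Lemma 1 gives for σ therefore has the trace of ρ. If *init* does not occur, the trace is empty. ∎

## D Proof of Theorem 2

Suppose that S is acyclic. Private events have only their thread as a participant, so they add no edges between blocks. The final block has no outgoing edge. Every instance is therefore acyclic, and Thm. 1 gives (2).

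Conversely, suppose that a history ρ of S has a cycle. Edges persist under extension, so by deadlock freedom we may assume that ρ is finite and finished.

*Choosing a cycle.* Call B → B′ a *print edge* if both blocks print and B prints first. Call it a *token edge* if a chain from *begin*(B) to *end*(B′) passes through threads and locks only.

Every print lies in a block. Cutting a chain at its *io* steps thus splits any edge into print edges and token edges. Hence there is a cycle of distinct blocks B₀, …, B_{k−1}, with k ≥ 2, that uses only such edges. Indices are taken modulo k. Let K be the set of i for which Bᵢ → Bᵢ₊₁ is a token edge, and let tᵢ be the thread of Bᵢ.

*The instance.* Each thread t has a counter n_t, a variable cur_t, and Boolean flags f_{i,t}. Thread tᵢ also has a flag uᵢ, and for i ∈ K thread tᵢ₊₁ has a flag rᵢ. Each lock L protects plain Boolean cells c_{i,L}. There are Boolean ghost cells zᵢ and, for i ∈ K, dᵢ, as well as a ghost list `log`. Initially, the uᵢ are true, all other Booleans are false, the counters are zero, and `log` and `stdOut` are empty.

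Insert a *hook* before and after every subcommand of S. A hook of thread t increments n_t. The first hook in a `Next` body also sets cur_t to −1. Then the hook performs those of the following actions that a finite table selects for the value of n_t.

- **Start i**, in the first hook of a `Next` body of t = tᵢ: if uᵢ holds, clear it, set f_{i,t}, assign i to cur_t, set zᵢ, and append i to `log`.
- **Move i**, in the first or last hook of a CCR body on L: swap f_{i,t} with c_{i,L}. In a hook just before or after a ∥: swap two of f_{i,t}, f_{i,t1}, and f_{i,t2}.
- **Check i**, for i ∈ K, in the last hook of a `Next` body of t = tᵢ₊₁: if cur_t = i+1 and f_{i,t} holds, set rᵢ and dᵢ.

The conditions of S also become table lookups on n_t, with value false outside the table. Each print of thread t outputs cur_t. The final print outputs the conjunction of the rᵢ for i ∈ K.

Counters increase in every loop iteration, so the instance has no infinite history. By Sec. 5.1, it is completable.

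*The model.* Call an output sequence *bad* if it contains the Boolean true and, for every i ∉ K, contains i before i+1. The model has the single variable `stdOut`, initially empty. A transition may stutter or move to any sequence that is not bad. No path reaches a bad sequence.

*A bad execution.* Fill the tables so that the instance can replay ρ. Select Start i at the beginning of Bᵢ and, for i ∈ K, Check i at the end of Bᵢ₊₁.

For i ∈ K, follow the chain from *begin*(Bᵢ) to *end*(Bᵢ₊₁). It switches participants only at *acq*, *rel*, *fork*, and *join* events. At each switch, select the corresponding Move i in the adjacent hook.

During the replay, a true flag travels along this chain, so Check i succeeds. The final print therefore outputs true. For i ∉ K, the block Bᵢ prints i before Bᵢ₊₁ prints i+1. So the output is bad.

*The derivation.* Write b ? X for (b ∧ X) ∨ (¬b ∧ emp), write ↦½ for points-to with half permission, and let Zᵢ be zᵢ ↦½ true.

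The invariant Γ(L) is the separating conjunction, over all i, of

∃b. c_{i,L} ↦ b ∗ (b ? Zᵢ).

The assertion a_t is the separating conjunction of

- f_{i,t} ? Zᵢ, for all i;
- uᵢ ? (zᵢ ↦½ false), for all i with tᵢ = t;
- dᵢ ↦½ rᵢ, for all i ∈ K with tᵢ₊₁ = t.

The ghost invariant G owns `log`, `stdOut`, and half of each zᵢ and dᵢ. It states the following.

- (G1) `log` is a repetition-free list of indices, and it contains i exactly if zᵢ holds.
- (G2) If dᵢ holds, then i precedes i+1 in `log`.
- (G3) Every index in `stdOut` occurs in `log`. If an index precedes a different index in `stdOut`, it does so in `log`.
- (G4) If `stdOut` contains true, then all dᵢ hold.

G implies that `stdOut` is not bad. Otherwise every i would precede i+1, modulo k, in a repetition-free list. So re-establishing G is all that rule (Next) requires.

At a program point of thread t, we assert the separating conjunction of a_u for t and all its descendants u, and of the invariants of the locks that t holds. Inside a `Next` body we add G. After the first hook of that body, we also assert that cur_t is −1 or the last entry of `log`.

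These assertions do not mention the counters, so they serve as loop invariants. They fit rules (With) and (Par), with the parent's own part framed. The variable conditions hold because a thread mentions only its own variables and those of its descendants. It remains to check the actions and prints.

- **Start i.** The flag uᵢ supplies the second half of zᵢ and shows that zᵢ is false. So i is not in `log`, and f_{i,t} is false. After the update, the thread's half is the token Zᵢ, and i is the last entry of `log`. Appending preserves (G2) and (G3).
- **Move i.** The token moves with the flag.
- **Check i.** The token shows that i is in `log`, whose last entry is i+1. So (G2) is preserved. Both halves of dᵢ are available for the update.
- **A print in S.** It outputs −1 or the last entry of `log`, which preserves (G3).
- **The final print.** The root holds all dᵢ ↦½ rᵢ, which gives (G4).

The initial values establish G, every Γ(L), and every a_t. Hence the instance is derivable, and (2) fails. ∎

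## E Proof of Theorem 3

*Part (1), acyclicity.* The *point* of a block in a finite history is the last of its *begin*, *acq*, and external events.

A chain can leave a block only from its *end*, a *rel*, or an external event. This is because the next event of a lock after an *acq* is the matching *rel*, in the same block. In a two-phase block, none of these events is earlier than the point. Symmetrically, a chain can enter a block only at its *begin*, an *acq*, or an external event, none of which is later than the point.

So points strictly increase along edges, and the block graph is acyclic. For the same reason, no chain leaves a block and later re-enters it.

*Part (1), completability.* Given a finite causal history that is not settled, let B be the exposed open block with the earliest point. It will acquire no further lock, so by (F3) we can run it alone. This changes no point. If B ends, there is one exposed open block fewer, and we repeat the argument.

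Suppose that B runs forever. Each ancestor of B has an outgoing edge, so by (F4) it is closed or exposed. It also has an earlier point than B. By the choice of B, it is closed.

Let Y be the finite set of events outside B that are ⪯ some event of B or of an ancestor of B. No event of Y happens after an event of B, since that would give a cycle or a chain re-entering B. Hence Y is downward closed, and its blocks are exactly the ancestors of B.

Serialize Y by Lemma 2 and append B. By (F1), the result is a serial causal history, and by Lemma 1 it is an execution. It contains an infinite exposed block, contrary to the hypothesis.

*Part (2).* Take a control path of D that is not two-phase, and consider its acquisitions, prints, and releases. Among them are two neighbors x and y such that x releases a lock L or prints, and y acquires a lock L′ or prints. Otherwise, only releases could follow a release or a print, and the path would be two-phase.

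Let E be X; `Next{skip}`; Y. Here X is `with` L `{skip}` if x is a release and `Next{print}` otherwise. Likewise, Y is `with` L′ `{skip}` if y is an acquisition and `Next{print}` otherwise.

The skeleton `Next{`D`}` ∥ E is deadlock-free: finish the current CCR of E, then the left branch, and then E.

The locks that E needs are free between x and y, so all of E can run there. Then x happens before the block `Next{skip}`, which happens before y. This is a cycle, and Thm. 2 supplies the required instance. ∎
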